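\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\hl}{\widehat{\lambda}}
\newcommand{\bl}{\overline{\lambda}}
\newcommand{\hU}{\widehat{U}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{\bf Distributed Principal Component Analysis without an Eigengap: a Short Trace Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Lee, Li and Yang estimate a top-$L$-dim eigenspace from distributed data by shift-and-invert iterations and deflation. Their main theorem states that, with no eigengap assumption, the estimator lies almost inside an enlarged top eigenspace. We give a short, self-contained proof. The original argument follows a moving eigenspace through $L$ perturbations. Ours follows one number, the trace of the positive part of a shifted covariance matrix, and needs no eigenspace perturbation theory. The resulting bound is also stronger: it holds in Frobenius norm, is linear in $L$, and has neither a square root nor a condition number in front. Along the way we close a gap in the original analysis of a single eigenvector. We also show that the printed constants require a normalization of the data, and we recover them exactly under that normalization.
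\end{abstract}

\section{Introduction}

When a data set is spread over many machines, even its sample covariance matrix $\hS$ may be too costly to assemble. Principal component analysis (PCA) must then be done by exchanging a few vectors. The one-shot method of \citet{FWWZ} averages local eigenspaces, and the multi-round method of \citet{GSS} computes the first eigenvector with a preconditioner built on one machine. \citet{CLLY} compute $L$ vectors $V_L=[v_1,\ldots,v_L]$ in turn by a multi-round method, projecting each one out of the data before finding the next.

Let $\hl_1\ge\cdots\ge\hl_d$ be the eigenvalues of $\hS$. Fix $\delta\in(0,1)$, and let $\hU$ collect the eigenvectors with eigenvalues at most $(1-\delta)\hl_L$. The main result of \citet[Theorem~3.6]{CLLY} is the bound
\begin{equation}\label{eq:source}
\|\hU^\top V_L\|_2^2\le\frac{64\hl_1L^2}{\hl_L\delta}
\sqrt{r^T+\frac{512\,\eta}{1-r}\Big(\frac{4\kappa^2}{\eta^2}\Big)^{T'}},
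\qquad r=\frac{128\eta^2}{\delta^2\hl_L^2}<1 .
\end{equation}
Here $T$ and $T'$ count outer and inner iterations, $\eta$ is the margin of the shifts, and $\kappa$ is the distance from $\hS$ to the covariance matrix of the first machine.

The difficulty is that $v_l$ approximates a top eigenvector of a matrix already altered by the errors in $v_1,\ldots,v_{l-1}$. Without an eigengap, the eigenspaces of that matrix are unstable. \citet{CLLY} handle this with the LazySVD argument of \citet{AZL}. It uses $L+1$ eigenvalue thresholds, attaches an eigenspace to each, and builds approximate embeddings between consecutive eigenspaces by induction. Each embedding comes from a perturbation lemma, which rests in turn on a gap-free Wedin theorem.

The closest later work we know is that of \citet{JKLPPT}. They sharpen the analysis of deflation for constant $L$, using Wedin-type decompositions, a bucketing of the spectrum and dyadic merging, at a cost of $L^{\Theta(\log L)}$. They also give a short interlacing proof that losses in \emph{explained variance} simply add under deflation. That result does not give \eqref{eq:source}: without a gap, the loss in variance need not decay at the rate $r^T$. \citet{LKBK} study the related Hotelling deflation under eigengap assumptions.

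Can \eqref{eq:source} also be proved by adding up scalar losses? We show that it can, in two steps.

The main step concerns deflation. Fix one threshold $b$, compress $bI-\hS$ to the orthogonal complement of the vectors found so far, and sum its positive eigenvalues. One deflation lowers this sum by at most twice the error of the new vector, measured in a suitable norm. The total decrease controls $\|\hU^\top V_L\|_{\rm F}^2$. Each assertion takes a few lines (Lemma~\ref{lem:deflation}), and together they replace the whole LazySVD argument.

The other step concerns a single vector. With $T'$ fixed, the two nested loops are exactly the power method for one matrix, which is self-adjoint in a suitable inner product. The Rayleigh quotient therefore never falls below its initial value, and the error obeys a one-line recursion.

Several ingredients are borrowed. The variational formula for the sum of positive eigenvalues is a form of the maximum principle of \citet{Fan}. Lemma~\ref{lem:deflation} can be viewed as a truncated counterpart of the explained-variance result of \citet{JKLPPT}. Measuring shift-and-invert errors in the norm of the shifted matrix follows \citet{GHJ}. Treating a fixed number of inner steps as one preconditioner is standard for preconditioned eigensolvers \citep{Kny,KN}, and the monotonicity of Rayleigh quotients in the power method is classical. We have not seen the truncated trace used to analyze deflation.

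\subsection{Notations}

We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\preceq$ for the semidefinite order. For $H\succeq0$, put $\langle x,y\rangle_H=x^\top Hy$ and $\|x\|_H^2=x^\top Hx$. For symmetric $X$, its largest eigenvalue is $\lambda_1(X)$, and $X_+$ is obtained by replacing its negative eigenvalues with zero.

\subsection{Paper organization}

Section~\ref{sec:setup} recalls the estimator and Section~\ref{sec:theory} states the results. Section~\ref{sec:examples} shows why \eqref{eq:source} needs a normalization, and Section~\ref{sec:discussion} concludes. The proofs are in Appendix~\ref{sec:proofs}.

\section{Problem Setups}\label{sec:setup}

Machine $k\in\{1,\ldots,K\}$ holds a sample covariance matrix $\hS_k\in\R^{d\times d}$. Put $\hS=K^{-1}\sum_k\hS_k$ and $\kappa=\|\hS-\hS_1\|_2$. All our statements are deterministic, and the sampling model matters only for estimating $\kappa$ and the eigenvalues.

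Algorithms~\ref{alg:one} and~\ref{alg:many} restate the method of \citet{CLLY}, with their initial vectors. We take $T,T'\ge1$ and $1\le L\le d$. A product $Hx$ costs one round of communication, while $H_1^{-1}$ is applied on the first machine.

\begin{algorithm}[ht]
\caption{One eigenvector}\label{alg:one}
\begin{algorithmic}[1]
\STATE \textbf{Input:} symmetric matrices $H,H_1$ and a unit vector $w^{(0)}$.
\FOR{$t=0,\ldots,T-1$}
\STATE Set $x_0=w^{(t)}$ and $x_{j+1}=x_j-H_1^{-1}(Hx_j-w^{(t)})$ for $0\le j<T'$.
\STATE Set $w^{(t+1)}=x_{T'}/\|x_{T'}\|_2$.
\ENDFOR
\STATE \textbf{Output:} $w^{(T)}$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Top-$L$-dim subspace}\label{alg:many}
\begin{algorithmic}[1]
\STATE Set $P_0=I$.
\FOR{$l=1,\ldots,L$}
\STATE Set $\hS^{(l)}=P_{l-1}\hS P_{l-1}$ and $\hS_1^{(l)}=P_{l-1}\hS_1P_{l-1}$, and choose a shift $\bl_l$.
\STATE Run Algorithm~\ref{alg:one} with $H^{(l)}=\bl_lI-\hS^{(l)}$ and $H_1^{(l)}=\bl_lI-\hS_1^{(l)}$, starting from a top unit eigenvector of $\hS_1^{(l)}$. Call the output $w_l$.
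\STATE Set $v_l=P_{l-1}w_l/\|P_{l-1}w_l\|_2$ and $P_l=P_{l-1}-v_lv_l^\top$.
\ENDFOR
\STATE \textbf{Output:} $V_L=[v_1,\ldots,v_L]$.
\end{algorithmic}
\end{algorithm}

As in the original theorem, the shifts are assumed to satisfy, for some $\eta>0$,
\begin{equation}\label{eq:shift}
\eta\le\bl_l-\lambda_1(\hS^{(l)})\le2\eta,\qquad l=1,\ldots,L.
\end{equation}
Just before their theorem, \citet{CLLY} prescribe the choice
\begin{equation}\label{eq:choice}
\eta\ge2\kappa,\qquad \bl_l=\lambda_1(\hS_1^{(l)})+3\eta/2,
\end{equation}
which implies \eqref{eq:shift}. We measure the accuracy of the inner loop by
\[
\varepsilon=\max(1,\eta)\,(2\kappa/\eta)^{T'}.
\]
Our bounds concern any run that returns an output. When $\varepsilon\le1/50$, the proofs also show that no division by zero occurs.

\section{Theoretical Properties}\label{sec:theory}

\subsection{Distributed top eigenvector estimation}

Consider Algorithm~\ref{alg:one} with $H\succ0$ and $H_1$ invertible. Each inner step multiplies the error $x_j-H^{-1}w^{(t)}$ by $I-H_1^{-1}H$. Hence $x_{T'}=Gw^{(t)}$, where
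\begin{equation}\label{eq:G}
G=H^{-1}+F(I-H^{-1}),\qquad F=(I-H_1^{-1}H)^{T'}.
\end{equation}
The first lemma keeps the iterates near the bottom of the spectrum of $H$, however long the algorithm runs.

\begin{lemma}\label{lem:power}
Suppose $\|F\|_2\le q<1$. Then $\|Fx\|_H\le q\|x\|_H$ for all $x$. Write $h_t=\|w^{(t)}\|_H^2$. If $(1-q)/h_0>2q$, then all iterates are well defined and
\begin{equation}\label{eq:energy}
\frac1{h_t}\ge\frac{(1-q)/h_0-2q}{1+q}\qquad\text{for all }t.
\end{equation}
\end{lemma}

This bounds the normalizing factors $\|Gw^{(t)}\|_2$ from below, and convergence follows.

\begin{theorem}\label{thm:one}
Suppose $H\succeq\eta I$, $\|H-H_1\|_2\le\kappa$, $\|w^{(0)}\|_H^2\le3\eta$ and $\varepsilon\le1/50$. Let $\Pi$ be the orthogonal projector onto a span of eigenvectors of $H$ with eigenvalues at least $g>0$. If $r=32\eta^2/g^2<1$, then
\[
\|\Pi w^{(T)}\|_H^2\le\eta\Big(3r^T+\frac{128\,\varepsilon^2}{1-r}\Big).
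\]
\end{theorem}

\begin{remark}\rm
Lemma~3.1 of \citet{CLLY} bounds the normalizing factor using only that the iterate has squared mass at least $1/4$ on eigenvalues above $(1-\delta)\hl_1$. Its proof applies $\bl_1-\hl_i\le2\eta$ to all these eigenvalues, although this is known only for $i=1$. The mass condition is indeed insufficient. Take $\kappa=0$, $\hS=\operatorname{diag}(1,1-\delta+s,1-\delta)$ and $w^{(0)}=(0,1,1)^\top/\sqrt2$. For every fixed $T$, the squared third coordinate of $w^{(T)}$ tends to $1/2$ as $s\downarrow0$. The local eigenvector that the method actually uses satisfies $\|w^{(0)}\|_H^2\le3\eta$, and Lemma~\ref{lem:power} then supplies the missing estimate.
\end{remark}

\subsection{Distributed top-$L$-dim principal subspace estimation}

The next lemma is the core of the paper. It does not depend on how the vectors were computed.

\begin{lemma}\label{lem:deflation}
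Let $v_1,\ldots,v_L$ be any orthonormal vectors and let $b\in\R$. Define $P_l$, $\hS^{(l)}$ and $H^{(l)}$ as in Algorithm~\ref{alg:many}, with any shifts $\bl_l\ge\max\{b,\lambda_1(\hS^{(l)})\}$. Let $\Pi_l$ be the orthogonal projector onto the span of the eigenvectors of $\hS^{(l)}$ that lie in the range of $P_{l-1}$ and have eigenvalues below $b$. Then
\[
\Tr\big(V_L^\top(bI-\hS)_+V_L\big)\le2\sum_{l=1}^L\|\Pi_lv_l\|_{H^{(l)}}^2 .
\]
\end{lemma}

Take $b=(1-\delta/2)\hl_L$. Then $(bI-\hS)_+\succeq(\delta\hl_L/2)\,\hU\hU^\top$, so
\begin{equation}\label{eq:reduction}
\|\hU^\top V_L\|_{\rm F}^2\le\frac4{\delta\hl_L}\sum_{l=1}^L\|\Pi_lv_l\|_{H^{(l)}}^2 .
\end{equation}
Bounding each term by Theorem~\ref{thm:one} gives the main theorem.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:shift} and $r=128\eta^2/(\delta\hl_L)^2<1$. Let $V_L$ be the output of Algorithm~\ref{alg:many}.
\begin{enumerate}
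\item[(a)] We have
\begin{equation}\label{eq:frob}
\|\hU^\top V_L\|_{\rm F}^2\le5L\Big(r^T+\frac{512\,\varepsilon^2}{1-r}\Big),
\end{equation}
and consequently
\begin{equation}\label{eq:spec}
\|\hU^\top V_L\|_2^2\le\frac{64\hl_1L^2}{\hl_L\delta}
\sqrt{r^T+\frac{512\max(1,\eta)^2}{1-r}\Big(\frac{4\kappa^2}{\eta^2}\Big)^{T'}}.
\end{equation}
\item[(b)] With the prescribed shifts \eqref{eq:choice} and the normalization $\eta\le1\le\hl_1$, the bound \eqref{eq:source} holds exactly as printed.
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison with the original statement]\rm
The condition $r<1$ is implicit in the original theorem, whose proof sums a geometric series of ratio $r$. That theorem lists the hypothesis $\eta\ge\kappa/2$, whereas its proof and the prescription \eqref{eq:choice} use $\eta\ge2\kappa$. Part~(a) needs neither.

The original proof also uses $1+1/\eta\le2/\eta$, that is, $\eta\le1$. Its computation then produces the coefficient $512$ where the statement prints $512\eta$. Thus \eqref{eq:spec} is the bound this computation leads to, extended to all $\eta$, and part~(b) recovers the printed coefficient too. The normalization in~(b) holds if the data are scaled so that $\hl_1=1$. Section~\ref{sec:examples} shows that \eqref{eq:source} is false if either half of it is dropped.
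\end{remark}

\section{Examples on the Role of Scale}\label{sec:examples}

Take $d=K=2$, $L=T'=1$ and $\delta=1/2$. For $s\ge4c>0$, let
\[
\hS_1=\begin{pmatrix}s&0\\0&0\end{pmatrix},\qquad
D=\begin{pmatrix}-1&1\\1&1\end{pmatrix},\qquad
\hS_2=\hS_1+2cD\succeq0,
\]
and use the shift \eqref{eq:choice}. Then $\hS=\hS_1+cD$, $\kappa=\sqrt2c$, $w^{(0)}=(1,0)^\top$, and $G=H_1^{-1}(I+cD)$ with $H_1$ diagonal. Since $\hl_1\ge s-c$ and $\hl_2\le c$, the matrix $\hU$ is the second eigenvector $\widehat u_2$. The bound \eqref{eq:source} reads
\begin{equation}\label{eq:example}
\langle\widehat u_2,w^{(T)}\rangle^2\le128\sqrt{r^T+\frac{4096\,c^2}{\eta(1-r)}},\qquad r=\frac{512\eta^2}{\hl_1^2}.
\end{equation}

\subsection{Small data}
Let $s=1000c$ and $\eta=10c$, and let $c\downarrow0$ with $T$ fixed. Neither $r<0.06$ nor $\widehat u_2$ depends on $c$. The matrix $cG$ tends to a positive diagonal matrix, so $w^{(T)}\to(1,0)^\top$. As $\hS$ is not diagonal, the left side of \eqref{eq:example} tends to a positive number independent of $T$. The right side tends to $128r^{T/2}$, which is smaller when $T$ is large.

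\subsection{Large data}
Let $c=T=1$ and $s=\eta^2$, and let $\eta\to\infty$. Here $(I+D)w^{(0)}=(0,1)^\top$, so $w^{(1)}=(0,1)^\top$. The left side of \eqref{eq:example} tends to $1$ and the right side tends to $0$.

\section{Discussions and Future Work}\label{sec:discussion}

Lemma~\ref{lem:deflation} applies to any eigenvector routine. Suppose each $v_l$ has squared mass at most $\xi$ on the eigenvalues of $\hS^{(l)}$ below $(1-\delta/2)\lambda_1(\hS^{(l)})$. Taking $\bl_l=\hl_1$ in \eqref{eq:reduction} gives
\[
\|\hU^\top V_L\|_{\rm F}^2\le\frac{4L\hl_1}{\delta\hl_L}\,\xi .
\]
The analysis of \citet{AZL} has $64L^2\sqrt\xi$ in place of $4L\xi$, and bounds only the squared spectral norm.

We have treated the main theorem of \citet{CLLY}, and have not revisited their covering result (Theorem~3.10) or their regression applications. It would be interesting to know whether a trace argument simplifies those too, and whether the factor $L$ in \eqref{eq:frob} can be removed for the spectral norm.

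\clearpage
\appendix
\numberwithin{equation}{section}

\section{Proofs of Distributed PCA}\label{sec:proofs}

\subsection{Proofs of distributed top eigenvector estimation}

\subsubsection*{Proof of Lemma~\ref{lem:power}}
\begin{proof}
The matrix $H(I-H_1^{-1}H)$ is symmetric, so $F$ is self-adjoint for $\langle\cdot,\cdot\rangle_H$. Its eigenvalues lie in $[-q,q]$, which proves the first claim. It also follows that $B=H(I-F)^{-1}$ is symmetric positive definite, with $(1-q)B\preceq H\preceq(1+q)B$.

By \eqref{eq:G}, $G=I-(I-F)(I-H^{-1})$, so $BG=B-H+I$. Thus $G$ is self-adjoint for $\langle\cdot,\cdot\rangle_B$. Let $R(w)=\langle w,Gw\rangle_B/\|w\|_B^2$ be its Rayleigh quotient. For $\|w\|_2=1$, put $h=\|w\|_H^2$ and $\theta=h/\|w\|_B^2\in[1-q,1+q]$. Then $R(w)=\theta/h+1-\theta$, whence
\begin{equation}\label{eq:rayleigh}
\frac{1-q}h-q\le R(w)\le\frac{1+q}h+q .
\end{equation}
Put $\rho=(1-q)/h_0-q>q$. By \eqref{eq:rayleigh}, $R(w^{(0)})\ge\rho$, and every eigenvalue $\gamma$ of $G$ is at least $-\rho$. Hence
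\[
\gamma^2(\gamma-\rho)-\rho^2(\gamma-\rho)=(\gamma-\rho)^2(\gamma+\rho)\ge0 .
\]
Expanding $w$ in a $B$-orthonormal eigenbasis of $G$ gives
\[
\langle Gw,(G-\rho I)Gw\rangle_B\ge\rho^2\langle w,(G-\rho I)w\rangle_B .
\]
So $R(w)\ge\rho$, which forces $Gw\ne0$, implies $R(Gw)\ge\rho$. Therefore $R(w^{(t)})\ge\rho$ for all $t$, and the upper bound in \eqref{eq:rayleigh} gives \eqref{eq:energy}.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:one}}
\begin{proof}
Since $\varepsilon<1$, we have $2\kappa<\eta$ and $H_1\succeq(\eta/2)I$. As $I-H_1^{-1}H=H_1^{-1}(H_1-H)$, Lemma~\ref{lem:power} applies with $q=(2\kappa/\eta)^{T'}$. Both $q$ and $q\eta$ are at most $1/50$, and $h_0\le3\eta$, so \eqref{eq:energy} gives
\[
\frac1{h_t}\ge\frac{43}{153\,\eta}>\frac{0.28}\eta .
\]
Fix $t$ and write $w=w^{(t)}$. By \eqref{eq:G}, $Gw=H^{-1}w+e$ with $e=F(I-H^{-1})w$. The error satisfies
\begin{align*}
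\|e\|_2&\le q\max(1,1/\eta)=\varepsilon/\eta,\\
\|e\|_H^2&\le q^2\big(h_t-2+w^\top H^{-1}w\big)\le q^2(4\eta-2+1/\eta)\le4\varepsilon^2/\eta .
\end{align*}
By Cauchy--Schwarz, $\|H^{-1}w\|_2\ge w^\top H^{-1}w\ge1/h_t$. Hence $\|Gw\|_2\ge(0.28-0.02)/\eta\ge1/(4\eta)$. Since $\Pi$ commutes with $H$, and $H\succeq gI$ on its range,
\[
\|\Pi w^{(t+1)}\|_H^2\le16\eta^2\Big(\frac2{g^2}\|\Pi w\|_H^2+2\|e\|_H^2\Big)
\le r\,\|\Pi w^{(t)}\|_H^2+128\,\eta\,\varepsilon^2 .
\]
Iterating from $\|\Pi w^{(0)}\|_H^2\le3\eta$ completes the proof.
\end{proof}

\subsection{Proofs of distributed top-$L$-dim principal subspace estimation}

\subsubsection*{Proof of Lemma~\ref{lem:deflation}}
\begin{proof}
For symmetric $X$, diagonalizing $X$ shows that
\begin{equation}\label{eq:fan}
\Phi(X):=\Tr X_+=\max_{0\preceq Z\preceq I}\Tr(XZ).
\end{equation}
In particular, $\Phi$ is monotone in the semidefinite order. Put $N=bI-\hS$ and $N_l=P_lNP_l$. Since $N_L\preceq P_LN_+P_L$, we have $\Phi(N_L)\le\Tr(P_LN_+P_L)$, and so
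\begin{equation}\label{eq:total}
\Tr(V_L^\top N_+V_L)\le\Phi(N_0)-\Phi(N_L).
\end{equation}

Now fix $l$, and write $X=N_{l-1}$, $v=v_l$ and $p=\Pi_lv$. On the range of $P_{l-1}$, which contains $v$ and $p$, the matrix $X$ agrees with $bI-\hS^{(l)}$. On the orthogonal complement it vanishes. Thus $\Pi_l$ is the projector onto the positive eigenspace of $X$. Since $N_l=(I-vv^\top)X(I-vv^\top)$, taking $Z=\Pi_l$ in \eqref{eq:fan} gives
\[
\Phi(N_l)\ge\Tr(N_l\Pi_l)=\Phi(X)-2p^\top Xp+(v^\top Xv)\|p\|_2^2 .
\]
We have $v^\top Xv\ge b-\bl_l$ and $\bl_l\ge b$. Therefore
\[
\Phi(N_{l-1})-\Phi(N_l)\le2p^\top Xp+2(\bl_l-b)\|p\|_2^2=2\|p\|_{H^{(l)}}^2 .
\]
Summing over $l$ and using \eqref{eq:total} proves the lemma.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Put $b=(1-\delta/2)\hl_L$ and $g=\delta\hl_L/2$, so that $r=32\eta^2/g^2$. Note that $r<1$ gives $\eta<\delta\hl_L/11$.

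\emph{Checking the hypotheses.} In this paragraph assume $2\kappa\le\eta$. The span of the top $L$ eigenvectors of $\hS$ contains a unit vector orthogonal to $v_1,\ldots,v_{l-1}$, so $\lambda_1(\hS^{(l)})\ge\hl_L$. Hence \eqref{eq:reduction} applies, $H^{(l)}\succeq\eta I$, and $H^{(l)}\succeq gI$ on the range of $\Pi_l$. Since $\|\hS^{(l)}-\hS_1^{(l)}\|_2\le\kappa$, the initial vector $w^{(0)}$ of stage $l$ satisfies
\[
\|w^{(0)}\|_{H^{(l)}}^2\le\bl_l-\lambda_1(\hS_1^{(l)})+\kappa\le\bl_l-\lambda_1(\hS^{(l)})+2\kappa\le3\eta .
\]
Its eigenvalue is $\lambda_1(\hS_1^{(l)})\ge\hl_L-\kappa>0$, so it lies in the range of $P_{l-1}$. Both $H^{(l)}$ and $H_1^{(l)}$ preserve this range. Thus all iterates stay in it, and $v_l=w_l$.

\emph{Part (a).} If $\varepsilon\le1/50$, then $2\kappa<\eta$, and \eqref{eq:reduction} and Theorem~\ref{thm:one} give
\begin{equation}\label{eq:sharp}
\|\hU^\top V_L\|_{\rm F}^2\le\frac{L\eta}{\delta\hl_L}\Big(12r^T+\frac{512\,\varepsilon^2}{1-r}\Big).
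\end{equation}
This implies \eqref{eq:frob}. If $\varepsilon>1/50$, the right side of \eqref{eq:frob} exceeds $L$, and the bound is trivial. Finally, $\|\hU^\top V_L\|_2\le1$ gives
\begin{equation}\label{eq:norms}
\|\hU^\top V_L\|_2^2\le\|\hU^\top V_L\|_{\rm F},
\end{equation}
so \eqref{eq:spec} follows from \eqref{eq:frob}.

\emph{Part (b).} Put $C=\hl_1L/(\delta\hl_L)\ge1$. Since $\eta\le1$, we have $\varepsilon^2=(4\kappa^2/\eta^2)^{T'}$. If $\varepsilon\le1/50$, then \eqref{eq:sharp} and $\eta\le1\le\hl_1$ give
\[
\|\hU^\top V_L\|_{\rm F}^2\le12C\Big(r^T+\frac{512\,\eta\,\varepsilon^2}{1-r}\Big).
\]
Now \eqref{eq:source} follows from \eqref{eq:norms} and $\sqrt{12C}\le64CL$.

If $\varepsilon>1/50$, the right side of \eqref{eq:source} is at least $28C\sqrt\eta$, so we may assume $\eta\le1/21$. By \eqref{eq:choice}, $H_1^{(l)}\succeq(3\eta/2)I$ and $\kappa\le\eta/2$, so Lemma~\ref{lem:power} applies at every stage with $q=1/3$. It gives $1/h_T\ge1/(6\eta)-1/2\ge1/(7\eta)$. Each term of the sum in \eqref{eq:reduction} is therefore at most $7\eta$, and
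\[
\|\hU^\top V_L\|_2^2\le\frac{28L\eta}{\delta\hl_L}\le28C\sqrt\eta .\qedhere
\]
\end{proof}

\end{document}
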